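# The Value of a Second Chance in Departing Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In departing bandits (Ben-Porat et al. 2022), a recommender faces a user of unknown type who may leave after any recommendation she does not click. Repeating the best single category is known to be suboptimal. We ask how much it can lose, and determine the worst-case ratio up to universal constants, simultaneously in the numbers of types and categories and in the bounds on the click and departure probabilities. Suppose that click probabilities are at most $1-\epsilon$ and that a no-click causes departure with probability $\lambda$. We first show that planning a sequence of categories in advance gains at most a factor of $\ln(1/\epsilon)/j^2+O(1)$, where $j\approx2.405$ is the first zero of the Bessel function $J_0$, and that this is attained for every $\lambda$. For $\lambda=1$, nothing more can be gained. We then show that for every fixed $\lambda<1$, the largest possible gain from reacting to no-clicks, even over the best planned sequence, is
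$$\Theta_\lambda\!\left(\frac{1/\epsilon}{(\ln(1/\epsilon))^{\log_2(1/(1-\lambda))}}\right).$$

## 1 Introduction

A recommender system (RS) that meets an anonymous user can show her whatever works best on average, or it can try to find out who she is. Finding out is risky, because an unwelcome recommendation may end the interaction. Ben-Porat et al. (2022) introduced *departing bandits* to study this tension. They show by example that fixed-arm policies, which repeat one category, can be suboptimal. The advantage of the optimal policy in their example is about $10^{-5}$ clicks per user. That suffices for linear regret, but it does not say whether personalization is worth much.

In this work, we ask how large the advantage can be and where it comes from. Consider an RS for blog articles. It can improve on a fixed category by *planning*: it starts with articles for casual readers, and moves on to articles for the kind of reader who is still around later. It can also use *feedback*: when a reader skips an article but stays, it changes course. Feedback is available only if readers give the RS a second chance.

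The two sources have very different values. Let $1-\epsilon$ bound the click probabilities. Planning is worth at most a factor logarithmic in $1/\epsilon$, however patient the users are. In contrast, one forgiven no-click can be worth a factor of order $\epsilon^{-1/2}$, two can be worth $\epsilon^{-3/4}$, and $k$ can be worth $\epsilon^{-(1-2^{-k})}$. No instance does better, regardless of its size. Weighing these gains against the chance of being forgiven $k$ times gives the rate in the abstract.

Section 2 defines the ratios we study and gives an example. Section 3 collects two general tools. Section 4 determines the value of planning, including its leading constant (Theorem 6). Section 5 determines the value of feedback and proves our main result (Theorem 10). Proofs that do not appear in the text are in the appendix.

### 1.1 Related Work

Ben-Porat et al. (2022) prove that a fixed arm is optimal for a single user type. For two types, two categories and immediate departure, they prove that one switch of category suffices. They give $\tilde O(\sqrt T)$ regret over $T$ users in both cases, and leave uncertain departure with several types open. Keinan and Ben-Porat (2025) study immediate departure with any number of types and categories. They show that optimal policies eventually become constant when the click probabilities are distinct, and that the myopic policy can be arbitrarily bad. Their branch-and-bound algorithm brackets the optimum between the best fixed arm and a recommender that knows the type. These two values can differ by a factor as large as the number of types. We know of no earlier bound on the loss of the best fixed arm that is independent of the size of the instance.

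The closest work in spirit is that of Schmit and Johari (2018), in which a user abandons a platform when its action exceeds her hidden threshold. They prove that a constant action is optimal if the first violation is fatal, and they describe the adaptive search that arises when patience is geometric. We quantify a contrast of this kind for arbitrary click matrices. More broadly, our ratios are adaptivity gaps in the sense of Dean, Goemans, and Vondrák (2008). The value of personalization has also been bounded in pricing (Elmachtoub, Gupta, and Hamilton 2021), where the seller is given its information about the customer.

Two of our techniques have known ancestors. The policy in Section 5.2 is a one-sided search whose resolution is squared after each failure, as in the posted-price algorithm of Kleinberg and Leighton (2003). Lemma 3 resembles Carleman's inequality, and we prove it by telescoping, in the style of Redheffer (1967).

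## 2 Departing Bandits and Their Gaps

An instance is a tuple $\langle[M],[K],\mathbf q,\mathbf P,\boldsymbol\Lambda\rangle$. A user has a hidden type $x\in[M]$ drawn from $\mathbf q$. In each iteration, the RS recommends a category $a\in[K]$. The user clicks with probability $P_{a,x}$, and then she stays. If she does not click, she departs with probability $\Lambda_{a,x}$. The *return* is the number of clicks before departure. The RS knows the instance. We assume that
$$0\le P_{a,x}\le1-\epsilon,\qquad \lambda\le\Lambda_{a,x}\le\kappa\lambda,$$
where $0<\epsilon\le1/2$, $0<\lambda\le1$ and $1\le\kappa\le1/\lambda$. Thus $\kappa=1$ means a common departure probability, and $\kappa=1/\lambda$ imposes no upper restriction. We exclude instances in which nobody ever clicks. Throughout, we write
$$N=1/\epsilon,\qquad\rho=1-\lambda,\qquad d=\min\{M,K\}.$$

A *policy* $\pi:\{0,1\}^*\to[K]$ maps the history of clicks (1) and no-clicks (0) to a category. Randomized policies are mixtures of these and do no better. A policy is *oblivious* if it depends only on the length of the history, and *fixed-arm* if it is constant. Let $\mathrm{OPT}\ge\mathrm{OBL}\ge\mathrm{FIX}$ be the suprema of the expected return over all policies, oblivious policies and fixed-arm policies, respectively. We study
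$$G=\sup\frac{\mathrm{OPT}}{\mathrm{FIX}},\qquad G_{\rm plan}=\sup\frac{\mathrm{OBL}}{\mathrm{FIX}},\qquad G_{\rm feed}=\sup\frac{\mathrm{OPT}}{\mathrm{OBL}}.$$
The suprema range over instances with the given $\epsilon,\lambda,\kappa$, at most $M$ types and at most $K$ categories. We write $d=\infty$ when the size is unrestricted. Constants in asymptotic notation are universal unless a subscript says otherwise.

Ben-Porat et al. take the entries of $\mathbf P$ to be positive. Allowing zeros changes none of the suprema: every iteration ends the interaction with probability at least $\lambda\epsilon$, so expected returns are continuous in $\mathbf P$, uniformly over policies.

### 2.1 Example

Take $n\ge2$ equally likely types, $\epsilon=1/n^2$ and $\boldsymbol\Lambda\equiv1/2$. There are two kinds of categories, and a user outside a category's audience never clicks on it.

| Category | Audience | Click probability |
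|---|---|---|
| Test $t\in[n]$ | types $x>t$ | $1-1/n$ |
| Niche $t\in[n]$ | type $t$ | $1-1/n^2$ |

Tests lose their users quickly, and niches have few users. The best fixed arm earns $2(n^2-1)/n$.

Now recommend Tests $1,2,\dots$ in order. If the first no-click occurs at Test $t$, recommend Niche $t$ forever. A user of type $x$ is identified correctly and stays with probability $(1-1/n)^{x-1}/2\ge1/(2e)$. She then supplies $2(n^2-1)$ clicks in expectation. Hence
$$\mathrm{OPT}/\mathrm{FIX}\ge n/(2e)=\Omega(\epsilon^{-1/2}).$$
A single no-click reveals the type through the time at which it occurs.

## 3 Two General Bounds

Let $o_{a,x}=P_{a,x}/(1-P_{a,x})$ be the odds of a click, and let
$$W=\max_a\sum_xq_xo_{a,x}.$$
Repeating category $a$ earns $o_{a,x}/\Lambda_{a,x}$ from type $x$ (Ben-Porat et al. 2022; see also Appendix A). Therefore
$$\lambda\,\mathrm{FIX}\le W\le\kappa\lambda\,\mathrm{FIX}.\tag{1}$$

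The first lemma follows by revealing the type to the RS.

**Lemma 1.** *For every policy and every $m\ge0$, the expected number of clicks preceded by at least $m$ no-clicks is at most $\rho^md\cdot\mathrm{FIX}$. In particular, $G\le d$.*

Let $U$ denote the optimal expected return when $\boldsymbol\Lambda$ is replaced by the all-ones matrix. The second lemma says that, for oblivious policies, patience does no more than rescale time.

**Lemma 2.** *$U\le\mathrm{OBL}\le U/\lambda$.*

## 4 The Value of Planning

By Lemma 2, bounding the value of planning reduces to comparing $U$ with $W$. We do this one type at a time, using the following inequality. Here $j=2.4048\ldots$ is the first positive zero of $J_0$, so $j^{-2}=0.1729\ldots$

**Lemma 3.** *For all $p_1,\dots,p_H\in[0,1)$,*
$$\sum_{n=1}^Hp_1p_2\cdots p_n\le\frac{p_1}{1-p_1}+\frac1{j^2}\sum_{n=2}^H\frac1{n-1}\cdot\frac{p_n}{1-p_n}.$$

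The weights on the right do not depend on the $p_n$, so we can average over types. Truncating the interaction after about $N$ iterations gives the next lemma.

**Lemma 4.** *$U\le(j^{-2}\ln N+3)\,W$.*

For the converse, we use populations whose lifetimes span many scales. Each scale contributes equally to the return of a planned sequence, while a single category serves only a few scales.

**Lemma 5.** *For every $\epsilon$ and $\lambda$, there are instances with $\boldsymbol\Lambda\equiv\lambda$ of the following kinds.*

1. *An instance with $\mathrm{OBL}/\mathrm{FIX}\ge j^{-2}\ln N-1$.*
2. *For each integer $1\le n\le\log_4N$, an instance with $n$ types, $n$ categories and $\mathrm{OBL}/\mathrm{FIX}\ge3n/128$.*

**Theorem 6.** *Let $\kappa=1$. For every $\lambda\in(0,1]$, we have $G_{\rm plan}=\Theta(\min\{d,\ln N\})$. If $d=\infty$, then*
$$\frac{\ln N}{j^2}-1\le G_{\rm plan}\le\frac{\ln N}{j^2}+3.$$

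*Proof.* Equation (1) and Lemmas 1, 2 and 4 give $G_{\rm plan}\le\min\{d,j^{-2}\ln N+3\}$. The lower bounds follow from $G_{\rm plan}\ge1$ and Lemma 5, taking $n=\min\{d,\lfloor\log_4N\rfloor\}$ when $N\ge4$. ∎

When $\lambda=1$, every policy is equivalent to an oblivious one, so Theorem 6 also determines $G$ in that case.

## 5 The Value of Feedback

In this section, we show that the value of feedback is governed by
$$F=\max_{k\ge1}\ \rho^k\min\Big\{d,\ \frac\kappa\lambda\,N^{1-2^{-k}}\Big\}.$$
Section 5.1 gives the upper bound, Section 5.2 gives a matching construction, and Section 5.3 combines them.

### 5.1 Bounding What a No-Click Reveals

Run a policy on a user who never departs, and give each click a *label* $(i,k)$. Here $i$ is the number of no-clicks before the user's first click, and $k$ is the number of no-clicks between her first click and the click in question.

**Lemma 7.** *For every policy, $i\ge0$ and $k\ge1$, the expected number of clicks with label $(i,k)$ is at most $4WN^{1-2^{-k}}$.*

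The idea is as follows. After a history of probability $W/y$, the odds of a click are at most $y$, by the definition of $W$. When this bound is tight, the history splits into a click and a no-click according to
$$\frac1y=\frac1{y+1}+\frac1{y(y+1)}.$$
This is the splitting behind Sylvester's Egyptian-fraction expansion (see Erdős, Rényi, and Szüsz 1958). A click adds one to $y$, while a no-click roughly squares it. The proof shows that no other way of splitting improves on this by more than a constant factor.

Discounting each label by the probability that a real user reaches it, we obtain the following bound.

**Lemma 8.** *$\mathrm{OPT}\le U/\lambda+21F\cdot\mathrm{FIX}$.*

### 5.2 A Matching Construction

We iterate the example of Section 2.1. After one round of tests, the RS has placed the user in a small group. Categories aimed at that group can have much higher click probabilities without becoming good fixed arms, so the next round can be much longer. The number of types that can be told apart is roughly squared in each round. An opening search contributes a further factor of order $1/\lambda$, and a closing search contributes a factor of order $\kappa$.

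**Lemma 9.** *For all values of the parameters and every $k\ge1$, there is an instance with at most $d$ types and at most $d$ categories such that*
$$\frac{\mathrm{OPT}}{\mathrm{FIX}}\ge2^{-13}\rho^k\min\Big\{d,\frac\kappa\lambda N^{1-2^{-k}}\Big\}.$$
*If $\kappa=1$, this instance also satisfies $\mathrm{OBL}=\mathrm{FIX}$.*

### 5.3 Characterizing the Gaps

**Theorem 10.** *For all $M,K,\epsilon,\lambda,\kappa$,*
$$G=\Theta\big(\min\{d,\ln N\}+F\big).$$
*If $\kappa=1$, then also $G_{\rm feed}=\Theta(1+F)$, and hence $G=\Theta(G_{\rm plan}+G_{\rm feed})$.*

*Proof.* All three gaps are at least 1, and instances with $\boldsymbol\Lambda\equiv\lambda$ are allowed for every $\kappa$. The lower bounds therefore follow from Theorem 6 and Lemma 9.

For the upper bounds, Equation (1) and Lemmas 1, 4 and 8 give
$$G\le\min\{d,\ \kappa(j^{-2}\ln N+3)\}+21F.\tag{2}$$

If $\lambda\ge1/2$, then $\kappa\le2$, and (2) is the required bound on $G$. Moreover, Lemma 2 gives $U/\lambda\le2\,\mathrm{OBL}$, so Lemma 8 yields $G_{\rm feed}\le2+21F$.

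If $\lambda<1/2$, we use $j^{-2}\ln N+3\le3\sqrt N$. The minimum in (2) is then at most $3\min\{d,\kappa\sqrt N/\lambda\}$. Since $\rho>1/2$, the term $k=1$ of $F$ shows that this is at most $6F$. Hence $G_{\rm feed}\le G\le27F$. ∎

The definitions alone give only $G\le G_{\rm plan}G_{\rm feed}$. The theorem shows that, up to constants, the two worst-case gains add. We now evaluate $F$ for instances of unrestricted size.

**Corollary 11.** *Let $d=\infty$.*

1. *Fix $\lambda\in(0,1)$ and let $\beta=\log_2\frac1{1-\lambda}$. For every $\kappa$, both $G$ and $G_{\rm feed}$ are $\Theta_\lambda\big(N/(\ln N)^\beta\big)$.*
2. *Let $\kappa=1$, and let $\epsilon$ and $\lambda$ vary. Then $G_{\rm feed}$ stays bounded if and only if $(1-\lambda)/\lambda=O(\sqrt\epsilon)$.*

*Proof.* With $t=2^{-k}\ln N$, we have $\rho^kN^{-2^{-k}}=(\ln N)^{-\beta}t^\beta e^{-t}$. The function $t^\beta e^{-t}$ is bounded, and some $k\ge1$ puts $t$ in $[1/4,1/2]$. Since $1\le\kappa\le1/\lambda$, we get $F=\Theta_\lambda(N/(\ln N)^\beta)$, and in particular $\ln N=O_\lambda(F)$. Theorem 10 now gives the first part, where the lower bound on $G_{\rm feed}$ uses instances with $\kappa=1$.

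For the second part, let $\theta=\rho\sqrt N/\lambda$. Separating $k=1$ from $k\ge2$ gives $\theta\le F\le\max\{\theta,\theta^2\}$. ∎

## 6 Conclusions and Discussion

We have determined how much personalization can gain in departing bandits. If users leave at their first no-click, the largest gain is about $0.173\ln(1/\epsilon)$. If they forgive half of their no-clicks, it is of order $(1/\epsilon)/\ln(1/\epsilon)$. Feedback starts to matter once the probability of forgiveness exceeds the order of $\sqrt\epsilon$. For long sessions, immediate departure can therefore be a poor approximation even to very impatient users.

The results also bear on learning. A learner that assigns an oblivious policy to each of $T$ users earns at most $T\cdot\mathrm{OBL}$ in expectation. For fixed $\lambda<1$, this can be an $\tilde O(\epsilon)$ fraction of the optimum, however large $T$ is.

Two questions remain. We did not determine the leading constant of $G_{\rm feed}$, or its order when $\kappa$ is unbounded. Also, our extremal instances have nested audiences and roughly as many types as the gap they exhibit. It would be useful to know which structural assumptions on $\mathbf P$ force a smaller gap.

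## References

Ben-Porat, O.; Cohen, L.; Leqi, L.; Lipton, Z. C.; and Mansour, Y. 2022. Modeling Attrition in Recommender Systems with Departing Bandits. *AAAI*. arXiv:2203.13423.

Dean, B. C.; Goemans, M. X.; and Vondrák, J. 2008. Approximating the Stochastic Knapsack Problem: The Benefit of Adaptivity. *Mathematics of Operations Research* 33(4).

Elmachtoub, A. N.; Gupta, V.; and Hamilton, M. L. 2021. The Value of Personalized Pricing. *Management Science* 67(10).

Erdős, P.; Rényi, A.; and Szüsz, P. 1958. On Engel's and Sylvester's Series. *Ann. Univ. Sci. Budapest. Eötvös Sect. Math.* 1.

Keinan, G.; and Ben-Porat, O. 2025. Modeling Churn in Recommender Systems with Aggregated Preferences. arXiv:2502.18483. See also arXiv:2507.04513.

Kleinberg, R.; and Leighton, T. 2003. The Value of Knowing a Demand Curve: Bounds on Regret for Online Posted-Price Auctions. *FOCS*.

Redheffer, R. 1967. Recurrent Inequalities. *Proc. London Math. Soc.* (3) 17.

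Schmit, S.; and Johari, R. 2018. Learning with Abandonment. *ICML*. arXiv:1802.08718.

Watson, G. N. 1944. *A Treatise on the Theory of Bessel Functions*, 2nd ed. Cambridge University Press.

## A Two General Bounds: Proofs from Section 3

**Proof of Lemma 1.** Let $v_{a,x}=o_{a,x}/\Lambda_{a,x}$ and $v_x=\max_av_{a,x}$. When type $x$ is shown category $a$, her click probability is $v_{a,x}$ times her departure probability $\Lambda_{a,x}(1-P_{a,x})$. She departs exactly once, almost surely. Summing over iterations, repeating $a$ earns exactly $v_{a,x}$ from her, and any policy earns at most $v_x$ from any moment on.

She survives $m$ no-clicks with probability at most $\rho^m$. The quantity in the lemma is therefore at most $\rho^m\sum_xq_xv_x$. Each term $q_xv_x$ is at most $\mathrm{FIX}$, so $\sum_xq_xv_x\le M\cdot\mathrm{FIX}$. Also $\sum_xq_xv_x\le\sum_a\sum_xq_xv_{a,x}\le K\cdot\mathrm{FIX}$. ∎

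**Proof of Lemma 2.** Under immediate departure, a policy is just a sequence of categories. Lowering the departure probabilities cannot decrease the return of a sequence, so $U\le\mathrm{OBL}$.

Conversely, since $\Lambda_{a,x}\ge\lambda$, a sequence $(a_n)$ earns at most
$$V=\sum_xq_x\sum_{n\ge1}P_{a_n,x}\prod_{i<n}(1-\lambda+\lambda P_{a_i,x}).$$
Keep each index independently with probability $\lambda$, and play the kept subsequence under immediate departure. For type $x$, index $n$ is kept, reached and clicked with probability $\lambda P_{a_n,x}\prod_{i<n}(1-\lambda+\lambda P_{a_i,x})$. The random subsequence thus earns $\lambda V$ on average, so $\lambda V\le U$. ∎

## B The Value of Planning: Proofs from Section 4

Let $j=j_1<j_2<\cdots$ be the positive zeros of $J_0$. We use the following standard facts (Watson 1944):
$$J_0'=-J_1,\qquad(zJ_1)'=zJ_0,\qquad|J_0|,|J_1|\le1\text{ on }\mathbb R,$$
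$$J_0(z)=\prod_i\Big(1-\frac{z^2}{j_i^2}\Big),\qquad\sum_i\frac1{j_i^2}=\frac14,\qquad\int_0^1J_0(j\sqrt s)^2ds=J_1(j)^2=0.2695\ldots$$

**Proof of Lemma 3.** Let $R=J_1/J_0$. Logarithmic differentiation of the product gives $R(z)=\sum_i2z/(j_i^2-z^2)$, which is nonnegative and increasing on $[0,j)$. Hence
$$\psi(s)=\int_0^sR(j\sqrt t)^2dt$$
is nonnegative and convex on $[0,1)$.

The derivative formulas give $(zR)'=z(1+R^2)$. Substituting $z=j\sqrt t$ in $\int_0^s(1+R(j\sqrt t)^2)\,dt$, we get
$$s+\psi(s)=\frac{2\sqrt s}{j}R(j\sqrt s)=\frac2j\sqrt{s\,\psi'(s)}.\tag{3}$$
The series for $R$ and the inequality $j_i^2-j^2s\ge j_i^2(1-s)$ then give
$$s+\psi(s)=\sum_i\frac{4s}{j_i^2-j^2s}\le\frac s{1-s}.\tag{4}$$

Write $S_n=p_1\cdots p_n$ and $o_n=p_n/(1-p_n)$. For $n\ge2$, we have $S_n=o_n(S_{n-1}-S_n)$. By (3), the AM–GM inequality and convexity,
$$\begin{aligned}S_n+\psi(S_n)&\le\frac{o_n}{j^2(n-1)}+(n-1)(S_{n-1}-S_n)\psi'(S_n)\\&\le\frac{o_n}{j^2(n-1)}+(n-1)\big(\psi(S_{n-1})-\psi(S_n)\big).\end{aligned}$$
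Rearranging,
$$S_n\le\frac{o_n}{j^2(n-1)}+(n-1)\psi(S_{n-1})-n\psi(S_n).$$
Sum over $2\le n\le H$. The terms involving $\psi$ telescope to at most $\psi(S_1)$. Finally, add $S_1$ and use (4), which gives $S_1+\psi(S_1)\le o_1$. ∎

**Proof of Lemma 4.** Fix a sequence $(a_n)$ and let $H=\lceil N\rceil$. Apply Lemma 3 with $p_n=P_{a_n,x}$ and average over $x$. Since $H-1<N$, the first $H$ iterations earn at most $W\big(1+j^{-2}(1+\ln N)\big)$.

The later iterations earn at most $Np_1\cdots p_H$ from type $x$. By AM–GM and the inequality $Hp^H\le p/(1-p)$,
$$p_1\cdots p_H\le\frac1H\sum_{n\le H}p_n^H\le\frac1{H^2}\sum_{n\le H}o_{a_n,x}.$$
After averaging over $x$, these iterations contribute at most $NW/H\le W$. The lemma follows since $2+j^{-2}<3$. ∎

**Proof of Lemma 5, part 1.** The claim is trivial for $N\le4$, so assume $N>4$.

*A survival profile.* Let $y(s)=J_0(j\sqrt s)$ on $[0,1]$. By the product formula, $y^2$ is a product of nonnegative decreasing affine functions. It is therefore convex, and it decreases from 1 to 0 with negative derivative on $[0,1)$. Its inverse $\sigma:[0,1]\to[0,1]$ is convex and decreasing. Put $w=-\sigma/\sigma'$ on $(0,1)$, and set $\sigma=w=0$ on $[1,\infty)$.

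At $t=y(s)^2$, with $z=j\sqrt s$, we have
$$w(t)=-2s\,y(s)y'(s)=zJ_0(z)J_1(z).$$
So $w$ is continuous on $(0,\infty)$ and $0\le w<3$.

Let $A=\int_0^1\sigma=\int_0^1y^2=J_1(j)^2$. The derivative formulas give $(sy')'=-j^2y/4$. Substituting $t=y(s)^2$ and integrating by parts, with $y(1)=0$, we get
$$\int_0^1\frac{w(t)}t\,dt=4\int_0^1s\,y'(s)^2ds=j^2A.\tag{5}$$

*The instance.* Let $X=(N-1)/3\ge N/4$. We first use a continuum of types $x\in[1,X]$ with density $x^{-2}/Z$, where $Z$ is the normalizing constant. There are $K=\lceil X/\lambda\rceil$ categories, with odds
$$o_{n,x}=x\,w(\lambda n/x).$$
These odds are at most $N-1$, so $P_{n,x}\le1-\epsilon$. Substituting $t=\lambda n/x$ and using (5),
$$\mathrm{FIX}=\max_n\frac1{\lambda Z}\int_1^Xw(\lambda n/x)\frac{dx}x\le\frac{j^2A}{\lambda Z}.$$

*The policy.* Recommend category $\min\{n,K\}$ in iteration $n$. Fix a type $x$. Let $S_n$ be the probability that she is present after $n$ iterations, and let $\sigma_n=\sigma(\lambda n/x)$.

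We claim that $S_n\ge\sigma_n$ for all $n$. This is clear if $n=0$ or $\sigma_n=0$. Otherwise $n<K$, and convexity of $\sigma$ gives
$$\frac{\sigma_{n-1}}{\sigma_n}\ge1+\frac\lambda{o_{n,x}}\ge1+\frac\lambda{o_{n,x}+\rho}=\frac{S_{n-1}}{S_n}.$$
The claim follows by induction.

The expected number of iterations is thus $\sum_{n\ge0}S_n\ge\sum_{n\ge0}\sigma_n\ge xA/\lambda$. The expected number of no-clicks is $1/\lambda$, so type $x$ supplies at least $(xA-1)/\lambda$ clicks. Integrating over $x$ gives $\mathrm{OBL}\ge(A\ln X-1)/(\lambda Z)$. Hence
$$\frac{\mathrm{OBL}}{\mathrm{FIX}}\ge\frac{\ln N}{j^2}-\frac{\ln4}{j^2}-\frac1{j^2A}>\frac{\ln N}{j^2}-0.9.$$

This calculation uses the prior only through the integrals of finitely many continuous functions of $x$, namely the $o_{n,x}$ and $xA-1$. A sufficiently fine finitely supported approximation of the prior therefore gives the stated bound. ∎

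**Proof of Lemma 5, part 2.** For $a,x\in[n]$, let $q_x=4^{-x}/Z$, where $Z$ normalizes. Let $P_{a,x}=1-2^{-a-x}$ if $a\le x$, and $P_{a,x}=0$ otherwise. Since $4^n\le N$, all entries are at most $1-\epsilon$. We have
$$\mathrm{FIX}\le\max_a\frac1{\lambda Z}\sum_{x\ge a}2^{a-x}\le\frac2{\lambda Z}.$$

Recommend the categories in increasing order, using category $a$ for a block of $\lfloor4^{a-1}/\lambda\rfloor\ge4^a/(8\lambda)$ iterations, and then continue arbitrarily. By a union bound, type $x$ departs during the first $x$ blocks with probability at most $\sum_{a\le x}4^{a-1}2^{-a-x}\le1/2$. Each iteration of block $x$ therefore earns at least $\frac12\cdot\frac34$ from her. Summing over types gives $\mathrm{OBL}\ge3n/(64\lambda Z)$. ∎

## C The Value of Feedback: Proofs from Section 5

### C.1 Upper Bound

**Proof of Lemma 7.** For a word $h\in\{0,1\}^*$, let $\Pr[h]$ be the probability that the history of the non-departing user begins with $h$. Let $g(h)=\Pr[h]/W$, so that $g(h)=g(h0)+g(h1)$.

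*One iteration.* Suppose $g(h)>0$. Let $a=\pi(h)$, and let $\mathbf b$ be the posterior over types given $h$. Then $b_x\le q_x/\Pr[h]$. Jensen's inequality for the convex function $p/(1-p)$ gives
$$\frac{g(h1)}{g(h0)}\le\sum_xb_xo_{a,x}\le\min\Big\{N,\frac1{g(h)}\Big\}.\tag{6}$$
If $g(h1)>0$, it follows that
$$\frac1{g(h1)}-\frac1{g(h)}=\frac{g(h0)}{g(h)g(h1)}\ge1.$$
Thus $g(h1)\le1$ for every $h$. Moreover, $g(h)\le1$ implies $g(h1^n)\le1/(n+1)$ for all $n\ge0$.

*One run of clicks.* We claim that whenever $g(h)\le1$ and $\tau>0$,
$$\sum_{n\ge0}\min\{g(h1^n0),\tau\}\le\min\{g(h),2\sqrt\tau\}.\tag{7}$$
The words $h1^n0$ describe disjoint events contained in the event described by $h$, which gives the bound $g(h)$. For the other bound, let $m=\lfloor\tau^{-1/2}\rfloor$. The terms with $n<m$ sum to at most $m\tau\le\sqrt\tau$. The remaining terms sum to at most $g(h1^m)\le1/(m+1)\le\sqrt\tau$.

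*Induction on the number of no-clicks.* Let $C_k(h)$ be the sum of $g(hu)$ over all words $u$ that end in 1 and contain exactly $k$ zeros. Then
$$C_0(h)=\sum_{n\ge1}g(h1^n),\qquad C_{k+1}(h)=\sum_{n\ge0}C_k(h1^n0).$$
By (6), every word $h'$ satisfies $g(h'1)\le\int_{g(h'1)}^{g(h')}\min\{N,1/s\}\,ds$. Summing over $h'=h1^n$ gives
$$C_0(h)\le\int_0^{g(h)}\min\{N,1/s\}\,ds=\int_0^N\min\{g(h),1/t\}\,dt.$$
The equality holds because both sides are the area of $\{(s,t)\in[0,g(h)]\times[0,N]:st\le1\}$.

We now show that for every $k\ge1$ and every $h$ with $g(h)\le1$,
$$C_k(h)\le N\min\{g(h),\,4N^{-2^{-k}}\}.\tag{8}$$
For $k=1$, apply (7) with $\tau=1/t$ under the integral:
$$C_1(h)\le\int_0^N\min\{g(h),2t^{-1/2}\}\,dt\le\min\{Ng(h),4\sqrt N\}.$$
For the step from $k$ to $k+1$, apply (8) to each word $h1^n0$. Then use (7) with $\tau=4N^{-2^{-k}}$, for which $2\sqrt\tau=4N^{-2^{-k-1}}$.

The expected number of clicks with label $(i,k)$ is $W\,C_k(0^i1)$. Since $g(0^i1)\le1$, the lemma follows from (8). ∎

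**Proof of Lemma 8.** If $\rho=0$, then $\mathrm{OPT}=U$, so assume $\rho>0$. Fix a policy. Generate the real user from the non-departing one by tossing a departure coin after each no-click. Given her type and history, she is present for a click with label $(i,k)$ with probability at most $\rho^{i+k}$.

Let $m$ be the least $k\ge1$ with $\frac\kappa\lambda N^{1-2^{-k}}\ge d$, and let $m=\infty$ if there is none. We split the clicks into three groups.

*Clicks with $k=0$.* For each $i$, we have $\sum_{n\ge1}\Pr[0^i1^n]\le U$. Indeed, dropping the factors that correspond to the first $i$ iterations leaves the return of the sequence $\pi(0^i),\pi(0^i1),\dots$ under immediate departure. This group contributes at most $\sum_i\rho^iU=U/\lambda$.

*Clicks with $k\ge m$.* This group is empty if $m=\infty$. Otherwise, by Lemma 1, it contributes at most $\rho^md\cdot\mathrm{FIX}\le F\cdot\mathrm{FIX}$.

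*Clicks with $1\le k<m$.* Put $c_k=\rho^kN^{1-2^{-k}}$. By Lemma 7 and Equation (1), this group contributes at most
$$\frac{4W}\lambda\sum_{1\le k<m}c_k\le4\kappa\,\mathrm{FIX}\sum_{1\le k<m}c_k.$$
By the choice of $m$, each term of the sum is at most $c^*=\lambda F/\kappa$.

Let $\gamma=\ln(1/\rho)$ and $t_k=2^{-k-1}\ln N$, so that $c_{k+1}/c_k=e^{t_k-\gamma}$. The indices $k<m$ fall into three intervals.

- Where $t_k\ge2\gamma$, we have $c_k\le\rho c_{k+1}$. These terms sum to at most $c^*/\lambda$.
- At most two indices satisfy $\gamma/2<t_k<2\gamma$. They contribute at most $2c^*$.
- Where $t_k\le\gamma/2$, we have $c_{k+1}\le\sqrt\rho\,c_k$. These terms sum to at most $c^*/(1-\sqrt\rho)\le2c^*/\lambda$.

The sum is therefore at most $5c^*/\lambda=5F/\kappa$, and the third group contributes at most $20F\cdot\mathrm{FIX}$. ∎

### C.2 Lower Bound

**Proof of Lemma 9.** If $d=1$, an instance with one type and one category suffices. Assume $d\ge2$.

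*Parameters.* Let $L$ be the power of two with $N^{2^{-k}}\le L<2N^{2^{-k}}$. Call a triple $(r,B,s)$ of positive integers *admissible* if $B$ is a power of two and
$$r\le\lceil1/(2\lambda)\rceil,\qquad B\le\max\{1,N/(4L)\},\qquad s\le\lceil\kappa/2\rceil.$$
Then $s\le\kappa$, and Bernoulli's inequality gives $\rho^{r-1}\ge1/2$ and $\rho^{s-1}\ge1/2$.

Fix an admissible triple. For $0\le i\le k$, let $B_i=\min\{B,2^iL^{2^i-1}\}$. Then $B_0=1$, and $B_k=B$ because $N\le L^{2^k}$. For $1\le i\le k$, define the integers
$$n_i=B_i/B_{i-1},\qquad\ell_i=8LB_{i-1}.$$
If $n_i\ge2$, then $B_{i-1}=2^{i-1}L^{2^{i-1}-1}\le B/2$. In that case $n_i\le2L^{2^{i-1}}$ and $\ell_i=2^{i+2}L^{2^{i-1}}$. Consequently,
$$n_i\ge2\quad\Longrightarrow\quad n_i/\ell_i\le2^{-i-1}\ \text{ and }\ \ell_i\le4LB\le N.\tag{9}$$

*The instance.* There are $D=rBs$ equally likely types
$$x=(x_0,\dots,x_{k+1})\in[r]\times[n_1]\times\dots\times[n_k]\times[s].$$
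Each category has an audience. Outside the audience, the click probability is 0 and the departure probability is $\lambda$. Inside it, these probabilities are as follows.

| Category | Audience | Click | Departure |
|---|---|---|---|
| Probe $t\in[r]$ | $x_0=t$ | $1/2$ | $\kappa\lambda$ |
| Test $(u,t)$ of round $i$ | $(x_0,\dots,x_{i-1})=u$ and $x_i>t$ | $1-1/\ell_i$ | $\kappa\lambda$ |
| Niche $x$ | type $x$ | $1-\epsilon$ | $\lambda$ |

There is a test for each $1\le i\le k$, each prefix $u$ of length $i$, and each $1\le t<n_i$. By (9), all click probabilities are at most $1-\epsilon$. The number of categories is
$$r+\sum_{i=1}^krB_{i-1}(n_i-1)+D=rB+D\le2D.$$

*Fixed arms.* A niche earns $(N-1)/(\lambda D)$. A probe earns $1/(r\kappa\lambda)\le B/(\lambda D)\le N/(\lambda D)$. A test of round $i$ exists only if $n_i\ge2$, and by (9) it earns at most
$$\frac1{rB_{i-1}}\cdot\frac{\ell_i}{\kappa\lambda}=\frac{8L}{r\kappa\lambda}\le\frac{8LB}{\lambda D}\le\frac{2N}{\lambda D}.$$
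Hence $\mathrm{FIX}\le2N/(\lambda D)$.

*An adaptive policy.* The policy maintains a guess $u$ for a prefix of the type.

1. Recommend Probes $1,\dots,r$ until one is clicked. Let $u$ consist of its index.
2. For $i=1,\dots,k$, recommend Tests $(u,1),\dots,(u,n_i-1)$ until the first no-click. If it occurs at $(u,t)$, append $t$ to $u$. If there is none, append $n_i$.
3. Recommend the niches of the $s$ types that extend $u$, once each, until one is clicked. Repeat that niche forever.

If Step 1 or Step 3 produces no click, the policy continues arbitrarily.

Fix a type. The policy ends up repeating her niche if all of the following happen.

- She survives the earlier probes and clicks on her own. This has probability at least $1/4$.
- She clicks on every offered test whose audience contains her, and she survives the at most $k$ no-clicks in Step 2. By (9), the conditional probability is at least $(1-\sum_{i\ge1}2^{-i-1})\rho^k=\rho^k/2$.
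- She survives the earlier niches and clicks on her own. The conditional probability is at least $1/4$.

She then supplies a further $(N-1)/\lambda\ge N/(2\lambda)$ clicks in expectation. Thus $\mathrm{OPT}\ge\rho^kN/(64\lambda)$, and
$$\mathrm{OPT}/\mathrm{FIX}\ge\rho^kD/128.\tag{10}$$

*Choosing the size.* The largest admissible $B$ is at least $N/(8L)\ge N^{1-2^{-k}}/16$. So the largest admissible value of $D$ satisfies
$$D_{\max}\ge\frac{\kappa N^{1-2^{-k}}}{64\lambda}.$$
Move from $(1,1,1)$ to the largest admissible triple by steps that increment $r$, increment $s$ or double $B$. Each step at most doubles $D$. The last triple on this path with $D\le d/2$ therefore has $D\ge\min\{d/4,D_{\max}\}$. Its instance has at most $d$ types and at most $d$ categories, and (10) gives the stated bound.

*Oblivious policies.* Let $\kappa=1$. For a category $a$, let $\mu_a$ be the prior mass of its audience and let $p_a$ be the click probability there. The definition of $W$ gives $\mu_ap_a\le W(1-p_a)$. Under immediate departure, a sequence $(a_n)$ therefore earns at most
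$$\sum_{n\ge1}\mu_{a_n}p_{a_n}\prod_{i<n}p_{a_i}\le W\sum_{n\ge1}(1-p_{a_n})\prod_{i<n}p_{a_i}\le W.$$
So $U\le W$. Lemma 2 and Equation (1) now give $\mathrm{OBL}\le W/\lambda=\mathrm{FIX}$. ∎
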